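# Adaptive Sampling for Distinct Values: When Is It Safe to Stop?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chaudhuri, Motwani, and Narasayya proposed sampling pages adaptively to build histograms, and measuring the error of a distinct-value estimate relative to the table size $n$. We determine how far these two ideas can be combined. Fix $0<\varepsilon\le 1/10$, and require error at most $\varepsilon n$ with probability $0.9$ on every table. We compare an algorithm's expected number of reads on each table with that of the best correct algorithm for that table. Neither may rely on the order of the pages or the names of the values.

With one tuple per page, the best possible ratio is $\Theta(\log\log n)$. With two tuples per page, or any larger fixed number, it is $n^{1/2\pm o(1)}$. In that case every algorithm makes $n^{1-o(1)}$ reads on some table for which $n^{1/2+o(1)}$ suffice, and a simple cross-validation rule attains the optimal exponent.

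## 1 Introduction

A query optimizer needs the number $d$ of distinct values in a column, and would like to obtain it without a scan. Chaudhuri, Motwani, and Narasayya [8] showed that a small sample cannot guarantee a small ratio error. They suggested judging an estimate $e$ by $(d-e)/n$ instead. Even this weaker guarantee turned out to need nearly linear samples in the worst case [18, 22].

For histograms, the same paper offers a way around worst-case bounds: read whole pages, and continue until the sample itself shows that the answer is accurate. We ask whether distinct values admit such a stopping rule. It would have to meet three requirements:

- Its answer must be reliable on every table.
- On each table, it should read little more than is necessary for that table.
- It must cope with any grouping of tuples into pages.

For fixed $\varepsilon\le1/10$, in the model of Section 2, we prove the following.

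(a) With at least two tuples per page, no such rule exists. Every correct algorithm reads $N^{1-o(1)}$ of the $N$ pages of some table for which $N^{1/2+o(1)}$ are enough (Theorem 4).

(b) For a fixed page size, this gap has the right exponent. Cross-validation is within a factor $O(\sqrt{n\log\log n})$ of the optimum on every table (Theorem 5).

(c) The polynomial gap is caused by pages. For record-level sampling, one rule is within a factor $O(\log\log n)$ of the optimum on every column, at the same error bound. This factor is necessary (Theorems 1 and 2).

(d) For columns made of copies of a fixed column, and small enough $\varepsilon$, we find the record-level optimum up to a constant factor. It is one of $n^{1/2},n^{2/3},n^{3/4},\ldots$ (Theorem 3).

We count reads only, and make no claim about computation time.

Section 2 defines the benchmark. Section 3 treats record-level sampling and Section 4 treats block-level sampling. The proofs are in the appendices.

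### 1.1 Related Work

Worst-case estimation of $d$ is well understood. Charikar et al. [6] studied the ratio error. For additive error, Raskhodnikova et al. [18] proved a nearly linear lower bound by matching moments. Following Valiant and Valiant [20], Wu and Yang [22] obtained $\Theta(n/\log n)$ for small fixed $\varepsilon$. Further minimax results appear in [11, 17, 21]. These bounds do not say when one may stop on a given column. Chaudhuri, Das, and Srivastava [7] adapt record-level estimators to block samples.

The closest work is that of Narayanan, Rozhoň, Tětek, and Thorup [16]. They give block-sampling algorithms for means, histograms, quantiles, and distribution functions that are optimal on every input up to constant or polylogarithmic factors. Their results do not cover distinct values, and Theorem 4 shows that no comparable guarantee is possible there. Adar [1] studies instance-optimal estimation of the $L_2$ norm. Our benchmark follows order-oblivious instance optimality [2, 16] and unlabeled certificates [5, 13].

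We borrow several tools:

- Ranging over all populations that fit the sample goes back to [9, 20], and estimating unseen mass to Good [12].
- Theorem 2 adapts an argument of Farrell [10]. A similar bound for medians is in [16].
- Theorem 3 uses the geometry of moment cones [14].
- Theorem 4 combines moment matching [18] with the construction of Behrend [4] and Ruzsa and Szemerédi [19].

## 2 A Benchmark for Stopping Rules

### 2.1 Tables and Algorithms

A *table* $V$ has $N\ge16$ pages, each a sequence of $b$ values. It has $n=bN$ tuples and $d(V)$ distinct values. When $b=1$ we call it a *column*. Throughout, $0<\varepsilon\le1/10$.

An algorithm knows $N$, $b$, and $\varepsilon$. It reads pages in uniformly random order and decides when to stop. It observes only the *pattern* of what it has read, that is, which entries are equal.

**Definition 1** *An algorithm is $\varepsilon$-correct if, on every table, its output $e$ satisfies $|e-d|\le\varepsilon n$ with probability at least $0.9$. Its cost on $V$ is the expected number of pages read. Let $\mathrm{opt}(V)$ be the infimum of this cost over all $\varepsilon$-correct algorithms. The competitive ratio of an algorithm is the maximum over $V$ of its cost divided by $\mathrm{opt}(V)$.*

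The competitor may thus be designed for $V$, but must remain correct on all other tables. Choosing page addresses or inspecting names would not help if cost were maximized over reorderings and renamings, since both could be randomized in advance.

A *$p$-sample* contains each page independently with probability $p$, listed in random order. Independent $p$-samples, and samples with replacement, can be simulated at no extra cost.

Our algorithms work in independent stages whose costs double. If every stage from $t_0$ on stops with probability at least $0.9$, the total expected cost is at most a constant times that of stage $t_0$. We write $\ell_t=\ln(200t^2)$.

### 2.2 When Stopping Is Unsafe

Distances between samples are total variation distances between the laws of their patterns. These laws include any randomness in the table. We say that $W$ *mimics* $V$ for $r$ reads if their first $r$ pages are within distance $1/10$.

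**Lemma 1** *Let $V,W^+,W^-$ be random tables of the same dimensions, and let $a^+-a^->2\varepsilon n$. Suppose that $d(W^+)\ge a^+$ and $d(W^-)\le a^-$ each hold with probability at least $0.9$. Consider any $\varepsilon$-correct algorithm.*

1. *If both $W^\pm$ mimic $V$ for $r$ reads, it reads more than $r$ pages of $V$ with probability at least $0.4$.*
2. *If the $p$-samples of both $W^\pm$ are within $1/20$ of that of $V$, its average cost on $V$ is at least $0.4Np$.*

Taking $r=0$ and tables with $d=n$ and $d=1$ shows that $\mathrm{opt}(V)\ge0.4$ always.

## 3 Record-Level Sampling

In this section $b=1$.

### 3.1 A Stopping Rule

In a $P$-sample, let $F_i$ be the number of values seen exactly $i$ times. Put $D=\sum_{i\ge1}F_i$ and $R=\sum_i iF_i$. If a column $X$ has $x_y$ values of multiplicity $y$, then

$$\lambda_i:=\mathbb E_XF_i=\sum_y x_y\binom yiP^i(1-P)^{y-i},\qquad \tau:=\mathbb E_X(R-F_1)=nP-\lambda_1 .$$

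We say that $X$ *fits* the sample at level $\ell$ if

$$|Z-\mathbb E_XZ|\le9\sqrt{L(v+L)}$$

for each of the following triples $(Z,v,L)$:

$$(F_i,\lambda_i,i\ell)\ \text{ for } i\ge1,\qquad (D,\lambda_1,\ell),\qquad(R-F_1,\tau,\ell),\qquad(R-D,\tau,\ell).$$

**Record-Level Algorithm.** For $t=1,2,\ldots$:

1. Set $P=2^t/n$. If $P>1/4$, scan the column and output $d$.
2. Draw a fresh $P$-sample, and find all columns of size $n$ that fit it at level $\ell_t$.
3. If there are any, and their distinct counts span an interval of length at most $2\varepsilon n$, output its midpoint.

### 3.2 The Price of Not Knowing the Column

**Theorem 1** *The Record-Level Algorithm is $\varepsilon$-correct and has competitive ratio $O(\log\log n)$. The constant is absolute.*

**Theorem 2** *For $b=1$ and fixed $\varepsilon$, every $\varepsilon$-correct algorithm has competitive ratio $\Omega(\log\log n)$.*

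The substance of Theorem 1 is a lower bound for each individual column $V$. We must show that when two columns with very different answers both fit, no algorithm could have stopped much earlier.

These columns need not mimic $V$, because the test barely constrains their frequent values. We therefore graft their rare values onto the frequent values of $V$. At a sampling rate smaller by a factor $\theta$, the graft shrinks the discrepancy in $\mathbb EF_i$ by about $\theta^i$. This controls all the $F_i$ at once.

### 3.3 Evaluating the Optimum

For a finite nonempty set $S$ of positive integers, let $k(S)$ be the least degree of a nonzero real polynomial that vanishes on $S$ and is nonnegative on all positive integers.

**Theorem 3** *Fix a column $X$ whose set of multiplicities is $S$, and let $k=k(S)$. Let $V$ consist of copies of $X$ on disjoint sets of values. For every sufficiently small fixed $\varepsilon>0$,*

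$$\mathrm{opt}(V)=\Theta\big(n^{k/(k+1)}\big),$$

*with constants depending on $X$ and $\varepsilon$.*

**Example 1** A key column has $k=1$, by the polynomial $y-1$, and needs $\Theta(\sqrt n)$ reads. In the Unif/Dup data of [8] every value occurs 100 times. Here $k=2$, so for small $\varepsilon$ the optimum is $\Theta(n^{2/3})$. Without being told anything about the data, our rule stops after $O(n^{2/3}\log\log n)$ expected reads. The best sample size fixed in advance is $\Theta(n/\log n)$ [22].

## 4 Block-Level Sampling

### 4.1 Two Tuples per Page Defeat Every Rule

**Theorem 4** *Fix $\varepsilon$ and $\delta>0$. Let $b\ge2$, and let $N$ be large enough in terms of $\varepsilon$ and $\delta$. For every $\varepsilon$-correct algorithm there is a table $V$ on which its cost is at least $N^{1-\delta}$, while*

$$\mathrm{opt}(V)\le N^{1/2+\delta}.$$

*This holds even if the algorithm is only $1/10$-correct while the competitor must be $\varepsilon$-correct.*

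The construction starts from two columns that are hard to tell apart, one with few distinct values and one with many. Each tuple is placed on a page together with an extra value, its *tag*. There are only $N^{1/2+o(1)}$ tags. Additional pages link them in a chain, so that they can be recognized without their names.

The tags are assigned at random, and are useless to an algorithm that does not know the assignment. A competitor that knows it learns much more. When it sees a value twice, the two tags tell it what the multiplicity of that value should be.

The competitor must also be safe against tables that counterfeit these pairs. We choose the tags from a Ruzsa–Szemerédi system, in which any set of tags that looks right in pairs belongs to a single value. Pairs then suffice to certify that $d$ is small, and pairs begin to appear after about $\sqrt N$ reads.

### 4.2 Cross-Validation Attains the Optimal Exponent

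The following algorithm carries the doubling scheme of [8] over to distinct values.

**Cross-Validation Algorithm.** For $t=1,2,\ldots$:

1. Set $m=2^t$. If $m>N/10$, scan the table and output $d$.
2. Draw a fresh sample $S$ of $m$ pages with replacement. Let $D$ be its number of distinct values.
3. Draw $m$ more pages with replacement. On each, count the distinct values absent from $S$. Let $\bar u$ be the average count.
4. If $N\bar u+n\sqrt{\ell_t/m}\le2\varepsilon n$, output $D+\varepsilon n$.

**Theorem 5** *For every $b$, this algorithm is $\varepsilon$-correct, and its cost on $V$ is*

$$O\big(\min\{N,\ b\cdot\mathrm{opt}(V)^2\log\log N\}\big).$$

*Its competitive ratio is therefore $O(\sqrt{n\log\log n})$.*

**Corollary 1** *For fixed $\varepsilon\le1/10$, the optimal competitive ratio is $\Theta(\log\log n)$ when $b=1$, and $n^{1/2\pm o(1)}$ for every fixed $b\ge2$.*

We have not determined the $n^{o(1)}$ factor, nor the dependence on $b$ when $b$ grows polynomially with $N$.

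## Appendix A: Basic Tools

**Proof of Lemma 1.** Let $a=(a^++a^-)/2$. Consider the event that the algorithm stops within $r$ reads with output at most $a$. It has probability at most $0.2$ on $W^+$, hence at most $0.3$ on $V$. The same holds for outputs above $a$, using $W^-$. This proves part 1.

For part 2, let $r=\lfloor Np\rfloor$. The size of a $p$-sample is independent of the table, and is at least $r$ with probability at least $1/2$. So the first $r$ pages are within distance $1/10$, and part 1 applies. ∎

We use the standard bound

$$d_{TV}(\mathrm{Poi}(\mu),\mathrm{Poi}(\mu'))\le|\mu-\mu'|\min\{1,\mu^{-1/2}\}.\tag{1}$$

We also use the theorem of Barbour and Hall [3]: a sum of independent indicators, each of mean at most $\pi$, is within distance $\pi$ of the Poisson law with the same mean.

**Lemma 2** *Let finitely many independent variables $\xi_v$ each take the value $0$, an ordinary value, or a marked value $1^*,2^*,\ldots$. Suppose that $\Pr[\xi_v=i^*]\le\kappa^i\Pr[\xi_v=0]$ for all $v$ and $i$, where $\kappa\le1/4$. Let $U_i$ count the outcomes $i^*$, and let $Z$ list the ordinary outcomes. Replacing the $U_i$ by Poisson variables of the same means, independent of each other and of $Z$, changes the law of $(Z,U_1,U_2,\ldots)$ by at most $4\sqrt\kappa$.*

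**Proof.** Fix $i$ and put $\mu=\mathbb EU_i$. Condition on the set $I=\{v:\xi_v\in\{0,i^*\}\}$ and on all outcomes outside $I$. Then $U_i$ is a sum of independent indicators with means $\pi_v\le\kappa^i$. It is within $\kappa^i$ of $\mathrm{Poi}(\Lambda)$, where $\Lambda=\sum_{v\in I}\pi_v$.

We have $\mathbb E\Lambda=\mu$ and $\mathrm{Var}\,\Lambda\le\sum_v\pi_v^2\Pr[v\in I]\le\kappa^i\mu$. By (1), replacing $\Lambda$ by $\mu$ costs at most $\kappa^{i/2}$ on average. The conditioning determines $Z$ and all other $U_j$, so we may replace the $U_i$ one at a time. The total cost is at most $\sum_i2\kappa^{i/2}\le4\sqrt\kappa$. ∎

**Lemma 3** *Suppose two columns of size $Q$ have multiplicities at most $Y$, and have the same power sums $\sum_yx_yy^j$ for $1\le j\le J$. Then their $p$-samples are within distance $O_Y(\sqrt p+Qp^{J+1})$.*

**Proof.** We may assume $2Yp\le1/4$. Given $(F_i)$, the pattern has the same law for both columns, so it suffices to compare these counts. Apply Lemma 2 to the sample count of each value, with all nonzero outcomes marked and $\kappa=2Yp$. The means are

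$$\mathbb EF_i=\sum_{j\ge i}(-1)^{j-i}\binom jip^j\sum_yx_y\binom yj .$$

The terms with $j\le J$ agree for the two columns, and the rest are $O_Y(Qp^{J+1})$. Now use (1). ∎

## Appendix B: Analysis of Record-Level Sampling

### B.1 Proof of Theorem 1

**Correctness.** We show that the true column violates each inequality of the test with probability at most $2e^{-L}$.

The statistics $F_i$ and $D$ are sums of independent indicators. Their variances are at most $\lambda_i$ and $\sum_yx_y(1-P)^yyP\le\lambda_1$, respectively. Bernstein's inequality handles these.

For the other two we use a theorem of McDiarmid and Reed [15]. Let $f\ge0$ be a function of the sample. Suppose that deleting any one tuple lowers $f$ by an amount in $[0,1]$, and that these amounts sum to at most $2f$. Then

$$\Pr[|f-\mathbb Ef|\ge s]\le2\exp\big(-s^2/(4\mathbb Ef+4s)\big).$$

Both $(R-F_1)/2$ and $R-D$ have this property, and their means are at most $\tau/2$ and $\tau$. This gives the required bounds.

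So the true column fails to fit at stage $t$ with probability at most $10e^{-\ell_t}=1/(20t^2)$. These probabilities sum to less than $0.1$. Any output made while the true column fits is accurate.

**Cost.** We prove the following statement.

**Proposition 1** *There is an absolute constant $K$ with the following property. Let $P\le1/4$ and $\ell\ge1$. Suppose that $V,V^+,V^-$ all fit one $P$-sample at level $\ell$, and $d(V^+)-d(V^-)>2\varepsilon n$. Then $\mathrm{opt}(V)\ge0.4\,nP/(K\ell)$.*

Given this, every stage with $2^t>2.5K\ell_t\,\mathrm{opt}(V)$ stops with probability at least $0.95$. Since $\ell_t=O(\log\log n)$, Theorem 1 follows.

**Proof of Proposition 1.** Take $K$ large, and set $\theta=1/(K\ell)$ and $p=\theta P$. Constants in $O(\cdot)$ do not depend on $K$. Unprimed quantities refer to $V$. Primed ones refer to $V'$, which stands for either of $V^\pm$. Write $\bar D=\mathbb E_VD$.

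*Step 1: consequences of fitting.* If $|v-v'|\le9\sqrt{L(v+L)}+9\sqrt{L(v'+L)}$, then $\sqrt{v'+L}\le10\sqrt{v+L}$. This applies to each $\lambda_i$ and to $\tau$. Hence for every triple in the test,

$$|\mathbb E_VZ-\mathbb E_{V'}Z|\le99\sqrt{L(v+L)}.\tag{2}$$

Define

$$\nu=P\sum_yx_y\,y\,e^{-0.6Py},\qquad\sigma=\min\{\nu,\tau\},\qquad\psi=\sqrt{\ell(\sigma+\ell)} .$$

Since $(0.4Py)^{i-1}/(i-1)!\le e^{0.4Py}$, we have

$$\lambda_i\le\sum_yx_y(4Py/3)^ie^{-Py}/i!\le4^i\nu .$$

Also $\lambda_i\le\tau$ for $i\ge2$. Both columns have $\mathbb ER=nP$. So for $\lambda_1$ and $\bar D$ we may use (2) with either $v=\lambda_1$ or $v=\tau$. Therefore

$$|\bar D-\bar D'|=O(\psi),\qquad|\lambda_i-\lambda_i'|=O(i2^i\psi)\ \ (i\ge1),\qquad\lambda_i+\lambda_i'=O(4^i(\sigma+\ell))\ \ (i\ge2).\tag{3}$$

*Step 2: the case of few repetitions.* Suppose $\theta\tau\le1/100$. A $p$-sample of $V$ contains a repeated value with probability at most

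$$p\sum_yx_y\,y\,\big(1-(1-p)^{y-1}\big)\le\theta\tau .$$

By (2), $\tau'\le2\tau+O(\ell)$, so for $V'$ this probability is at most $2/100+O(1/K)$. A pattern without repetitions is determined by its length. The $p$-samples are thus within $1/20$, and Lemma 1 applies with $W^\pm=V^\pm$. From now on assume $\tau>K\ell/100$.

*Step 3: the graft.* Define $q$ by $1-P=(1-p)(1-q)$. Put $w(y)=(1-q)^y$ and $\rho=1-q/P=\theta(1-q)\le\theta$. Write $\beta_P(y,i)=\binom yiP^i(1-P)^{y-i}$. Direct calculation gives

$$w(y)\beta_p(y,i)=\rho^i\beta_P(y,i),\qquad\sum_{i\ge0}\rho^i\beta_P(y,i)=(1-P+P\rho)^y=w(y).\tag{4}$$

For a parameter $m\ge0$, build a random column $G$ as follows, making all choices independently.

- Keep each value of $V$ of multiplicity $y\ge2$ with probability $1-w(y)$.
- Add each value of $V'$ of multiplicity $y\ge2$, under a new name, with probability $w(y)$.
- Include exactly $\lceil qx_1+(1-q)x_1'+m\rceil$ singletons.

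The expected number of values of multiplicity $y$ in $G$ is $x_y+w(y)(x_y'-x_y)$, with an extra $m_1\in[m,m+1)$ when $y=1$. The second identity in (4), and its first two derivatives in $\rho$, give

$$\mathbb E\,d(G)=d(V')+m_1+\bar D-\bar D'+\sum_{i\ge1}\rho^i(\lambda_i'-\lambda_i),$$

$$\mathbb E|G|=n+m_1+\frac{1-q}P\sum_{i\ge1}i\rho^{i-1}(\lambda_i'-\lambda_i),$$

$$\mathrm{Var}\,d(G),\ \mathrm{Var}|G|\ \le\ \sum_{y\ge2}(x_y+x_y')y^2w(y)\ \le\ \frac2{P^2}\sum_{i\ge2}i(i-1)\rho^{i-2}(\lambda_i+\lambda_i').$$

By (3) and Chebyshev's inequality there is an absolute $C_1$ such that, with $\phi=C_1\psi/P$, the event

$$\big|\,|G|-n-m\,\big|\le\phi\quad\text{and}\quad|d(G)-d(V')-m|\le\phi\tag{5}$$

has probability at least $0.99$.

Build $G^+$ from $V^+$ with $m=3\phi$, and $G^-$ from $V^-$ with $m=\phi$. On the events (5), each has size in $[n,n+4\phi]$, and

$$d(G^+)\ge d(V^+)+2\phi,\qquad d(G^-)\le d(V^-)+2\phi .\tag{6}$$

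The two thresholds still differ by more than $2\varepsilon n$.

*Step 4: the graft is not noticed.* Mark all singletons and all values added from $V'$. Mark each value of $V$ of multiplicity $y\ge2$ independently with probability $e^{-Py/2}$. This is at least $w(y)$, so we may arrange that every discarded value is marked.

For a $p$-sample of $V$ or of $G$, let $\xi_v$ be the number of sampled copies of $v$. A nonzero outcome is marked when $v$ is. The ordinary outcomes have the same law for $V$ and $G$. For $y\ge2$,

$$\frac{\Pr[\xi_v=i^*]}{\Pr[\xi_v=0]}\le e^{-Py/2}\frac{(2py)^i}{i!}\le(4\theta)^i,$$

and the final bound also holds for singletons. So Lemma 2 applies to both columns with $\kappa=4\theta$.

Let $\mu_i$ and $\tilde\mu_i$ be the means of the marked counts for $V$ and $G$. By (4),

$$\tilde\mu_i-\mu_i=\rho^i(\lambda_i'-\lambda_i)+m_1p\,\mathbf 1_{\{i=1\}},\qquad\mu_i\ge\rho^i\lambda_i .$$

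For $i\ge2$, (1) and (2) bound the distance between the two Poisson laws by $O(\sqrt{i\ell\theta^i}+i\ell\theta^i)$.

For $i=1$, the means differ by $O(\theta\psi)$, and

$$\mu_1\ge p\sum_yx_y\,y\,e^{-Py/2-2py}\ge\theta\nu\ge\theta\sigma .$$

So this distance is $O(\sqrt{\theta\ell}+\theta\ell)$. Summing over $i$, the $p$-samples of $V$ and $G$ are within $O(K^{-1/2})$.

*Step 5: restoring the size.* Fix $G$ satisfying (5), and let $j=|G|-n\le4\phi$. Protect one tuple of each value. Delete $j$ uniformly random tuples among the other $B=|G|-d(G)$, and call the result $W$. Then $|W|=n$ and $d(W)=d(G)$.

We check that $B$ is large enough. Since $\tau>K\ell/100$, (2) gives $\tau'\ge\tau/2$. Also $\phi=O(\sqrt{\ell\tau}/P)=O(K^{-1/2})\,\tau/P$. Moreover,

$$n-d(V')\ge\tfrac12\sum_{y\ge2}x_y'y\ge\tau'/(2P).$$

Hence $B\ge n-d(V')-2\phi\ge\tau/(8P)$, and $j\le B/2$.

For both $G$ and $W$, the sampled unprotected tuples form a uniform subset of the $B$ tuples, given their number. That number is $\mathrm{Bin}(B,p)$ or $\mathrm{Bin}(B-j,p)$. Shifting the latter by one changes its law by its largest point probability, which is $O((Bp)^{-1/2})$. So the samples are within

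$$O\big(jp/\sqrt{Bp}\big)=O\big(\theta\sqrt{\ell\tau}/\sqrt{\theta\tau}\big)=O(K^{-1/2}).$$

When (5) fails, put $W=V$. The $p$-samples of $W^\pm$ are now within $0.01+O(K^{-1/2})\le1/20$ of that of $V$. By (6) and Lemma 1, $\mathrm{opt}(V)\ge0.4np$. ∎

### B.2 Proof of Theorem 2

Constants may depend on $\varepsilon$, and $n$ is large. Let $J=\lfloor\ln n/(20\ln\ln n)\rfloor$ and $\eta_j=(\ln n)^{-j}$ for $1\le j\le J$, so that $\eta_j\ge n^{-1/20}$.

Let $V_j$ have $\lfloor(2\varepsilon-\eta_j)n\rfloor$ singletons, and let $V_0$ have $\lceil2\varepsilon n+\sqrt n\rceil$. In each column, all remaining tuples share one value.

*The optimum is $O(\eta_j^{-2})$.* In stage $t$, draw $2^tC\eta_j^{-2}$ tuples with replacement, or scan if this exceeds $n$. Output $\varepsilon n$ if some value has sample frequency at least $1-2\varepsilon+\eta_j/2$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, all frequencies in stage $t$ are accurate to $\eta_j/4$, except with probability $2\exp(-2^tC/32)$. The output $\varepsilon n$ is wrong only if $d>2\varepsilon n$, and then all true frequencies are below $1-2\varepsilon+1/n$. So for large $C$ the algorithm is correct. On $V_j$, each stage stops with probability at least $0.9$.

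*The columns are close.* During the first $r\le\sqrt n$ reads, the conditional probabilities of drawing a singleton from $V_j$ and from $V_0$ lie in $[\varepsilon,1/2]$. They differ by $O(\eta_j)$. By the chain rule, the relative entropy between the two patterns is $O(r\eta_j^2)$.

Let $W^-$ arise from $V_0$ by merging its singletons into fewer than $\sqrt n$ groups of size at most $\sqrt n$. Then $d(V_0)-d(W^-)>2\varepsilon n$. The merging affects the first $r$ reads with probability at most $r^2/\sqrt n$. By Pinsker's inequality, both $V_0$ and $W^-$ mimic $V_j$ for $r_j=\lfloor c\eta_j^{-2}\rfloor$ reads, for a small constant $c$.

*No algorithm is fast on all of them.* Let a correct algorithm have competitive ratio $\Gamma$. We may assume $\Gamma\le\ln n$. Let $E_j$ be the event that its number of reads lies in $(r_j,\ C'\Gamma\eta_j^{-2}]$. For a suitable constant $C'$, Lemma 1 and Markov's inequality give $\Pr_{V_j}[E_j]\ge0.3$.

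The events $E_j$ are disjoint, so $\Pr_{V_0}[E_j]\le1/J$ for some $j$. This event is determined by the first $C'\Gamma\eta_j^{-2}$ reads. The data-processing inequality gives $0.3\ln J-\ln2\le O(\Gamma)$. ∎

### B.3 Proof of Theorem 3

Let $X$ have size $n_0$, with $x_y$ values of multiplicity $y$.

*Lower bound.* Put $\gamma(y)=(y,\ldots,y^k)$. The point $\sum_yx_y\gamma(y)$ is interior to the cone generated by $\gamma(1),\gamma(2),\ldots$. Otherwise a supporting hyperplane would give a nonzero polynomial $y\,g(y)$ with $\deg g<k$, nonnegative on the positive integers and zero on $S$.

The point is therefore a finite nonnegative combination $\sum_yz_y\gamma(y)$ with $z_1,\ldots,z_{k+1}>0$. The vectors $(1,\gamma(y))$ for $y\le k+1$ are independent, so we can perturb $z$ to make $\sum_y z_y\ne d(X)$. The constraints are rational, so $z$ can be taken rational.

Clearing denominators gives a column $X'$ with the same first $k$ power sums as some number $c$ of copies of $X$, but a different distinct count. In $V$, replace as many groups of $c$ copies as possible by copies of $X'$. This changes $d$ by $\Omega(n)$. For small $\varepsilon$, apply Lemmas 3 and 1 to this column and $V$, with $p$ a small multiple of $n^{-1/(k+1)}$.

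*Upper bound.* We claim that there is $\delta\in(0,1/4]$ with the following property. If $P\le\delta$ and $1\le\ell\le\delta nP^{k+1}$, and $V$ and $V'$ fit the same sample, then $|d(V')-d(V)|\le\varepsilon n$.

Suppose not, and take counterexamples with $\delta\to0$. Put $z_y=x_y'(1-P)^y/n$. For $1\le i\le k+1$ we have $\lambda_i=O(nP^i)$, so (2) yields

$$\sum_yz_y\binom yi=\frac{(1-P)^i\lambda_i'}{nP^i}\longrightarrow\frac1{n_0}\sum_yx_y\binom yi .$$

Pass to a pointwise limit $z^*$ along a subsequence. The moments of order $k+1$ are bounded, so those of orders $0,\ldots,k$ converge to the moments of $z^*$.

Let $g$ be a polynomial attaining $k(S)$. Fatou's lemma gives $\sum_yz_y^*\,y\,g(y)\le0$. So $z^*$, like $x$, is supported on the at most $k$ positive roots of $g$. On these points the moments of orders $1,\ldots,k$ determine the weights, and hence $z^*=x/n_0$. Thus $d(V')/n=\sum_y z_y+O(P)\to d(V)/n$, a contradiction.

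Now run the Record-Level Algorithm with rates $P=2^tCn^{-1/(k+1)}$, scanning once $P>\delta$. It is correct as before. For large $C$, the claim shows that each stage stops on $V$ with probability at least $0.95$. ∎

## Appendix C: Analysis of Block-Level Sampling

### C.1 Proof of Theorem 4

Assume $\delta<1/4$ and put $\alpha=\varepsilon/10$. Constants depend only on $\varepsilon$ and $\delta$.

**Two columns.** Let $J=\lceil2/\delta\rceil$. For an integer $A\ge1/\alpha$, put

$$y_j=A^j,\qquad c_j=\prod_{l\ne j}(y_j-y_l)^{-1}\qquad(0\le j,l\le J).$$

The $c_j$ alternate in sign, and Lagrange interpolation gives $\sum_jc_jy_j^i=0$ for $0\le i<J$.

Take a number of values of multiplicity $y_j$ proportional to $|c_j|/y_j$, scaled to integers. Put those with even $j$ in a column $X^+$, and those with odd $j$ in $X^-$. The columns have equal power sums of orders $1,\ldots,J$, and in particular equal size.

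As $A\to\infty$ we have $|c_j/c_0|\sim A^{-j(j-1)/2}$. We can therefore fix $A$ so that:

- at least a fraction $1-\alpha$ of the tuples of $X^+$ are singletons;
- at least a fraction $1-\alpha$ of the tuples of $X^-$ have multiplicity $A$.

Call the values of multiplicity $A$ *main*. All multiplicities are at most $Y=A^J$. By taking disjoint copies, make the common size $Q$ lie in $[N/2,2N/3]$. By Lemma 3, the $N^{-\delta/2}$-samples of $X^+$ and $X^-$ are within distance $o(1)$.

**Tags and lines.** Choose an integer $g\ge2$ with $g/(2g-2)\le(1+\delta)/2$. Let $h=\lceil(gN)^{1/(2g-2)}\rceil$. Some sphere about the origin contains a set $\Sigma$ of at least $h^{g-2}/g$ points of $\{1,\ldots,h\}^g$.

The *tags* are the pairs $(j,z)$ with $0\le j<Y$ and $z\in\{1,\ldots,Yh\}^g$. Their number $M$ satisfies $\sqrt N\le M=O(N^{(1+\delta)/2})$. The *lines* are the sets

$$\{(j,a+ju):0\le j<Y\},\qquad a\in\{1,\ldots,h\}^g,\quad u\in\Sigma .$$

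There are at least $N$ lines, and two distinct tags lie on at most one.

Suppose three distinct tags are pairwise collinear, with first coordinates $j_1<j_2<j_3$. The three directions satisfy $(j_2-j_1)u+(j_3-j_2)u'=(j_3-j_1)u''$. They have equal Euclidean length, so strict convexity forces $u=u'=u''$. Hence:

$$\text{Any set of pairwise collinear tags lies on one line.}\tag{7}$$

**The tables.** For $X=X^\pm$, build a random table $V(X)$. Assign distinct lines to the values of $X$, uniformly at random. Assign to the occurrences of each value $v$ distinct tags from its line, again uniformly. Let $H_v$ be the set of tags that $v$ receives.

An occurrence of $v$ with tag $s$ becomes the page $(v^1,\ldots,v^{b-1},s)$. Here $v^1,\ldots,v^{b-1}$ are distinct values private to $v$.

Number the tags $s_1,\ldots,s_M$. Divide the remaining $N-Q$ pages as evenly as possible among the $M$ forms

$$(s_1,\ldots,s_1,s_1)\quad\text{and}\quad(s_{i-1},\ldots,s_{i-1},s_i),\quad2\le i\le M .$$

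Each form occurs at least $N/(4M)$ times.

**Every algorithm is slow on some table.** A sample of $V(X)$ can be generated from a sample of $X$ without knowing which column $X$ is. One assigns random lines and tags to the sampled occurrences, and samples the remaining pages. So the $N^{-\delta/2}$-samples of $V(X^+)$ and $V(X^-)$ are within $o(1)$.

We always have $d(V(X^+))\ge(1-\alpha)n/4$ and $d(V(X^-))\le\alpha n+M$. These bounds differ by more than $n/5$. By Lemma 1, any $1/10$-correct algorithm has average cost at least $0.4N^{1-\delta/2}$ on $V(X^-)$. Fix a realization $V^*$ on which its cost is at least $N^{1-\delta}$.

**A fast competitor for $V^*$.** The competitor knows the sets $H_v$ of $V^*$. Call a pair of tags *legal* if they are distinct and lie in a common $H_v$. Call it *main* if this $v$ is main. Let $m\ge(1-\alpha)Q/A$ be the number of main values, and put

$$p=\frac{M\ln^2N}N,\qquad T=m\binom A2p^2 .$$

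Then $p\to0$ and $T=\Omega(\ln^4N)$. On an arbitrary input table, the competitor proceeds as follows.

1. Draw a $p$-sample. Give the name $s_1$ to the value on its first constant page. For $i=2,\ldots,M$, find the first sampled page $(s_{i-1},\ldots,s_{i-1},x)$ with $x$ unnamed, and name $x$ as $s_i$. Reject if a required page is missing.
2. Call the first $b-1$ entries of a page its *key*. A page is *stray* if its last entry is unnamed. It is a *data page* if it is not stray and its key is not of the form $(s_i,\ldots,s_i)$.
3. Draw a fresh $p$-sample. Reject if it contains a stray page, or more than $p(Q+\alpha N)$ data pages.
4. Call a key *doubled* if exactly two data pages of this sample carry it. Reject if the two tags of some doubled key form an illegal pair. Also reject if fewer than $(1-\alpha)T$ doubled keys have a main pair.
5. After a rejection, scan the table and output $d$. Otherwise output $0$.

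This procedure uses only the pattern of the input.

On $V^*$, step 1 recovers all tags except with probability $Me^{-(\ln^2N)/4}$. There are then no stray pages, no illegal pairs, and exactly $Q$ data pages. The number of doubled keys with a main pair is binomial with mean $T(1-p)^{A-2}$. By Chernoff bounds, the rejection probability is below $1/N$. The cost is thus at most $2pN+1\le N^{1/2+\delta}$.

**The competitor is correct on every table.** Fix any table and any successful outcome of step 1. Suppose that steps 3 and 4 are passed with probability more than $0.1$. We show that $d\le\varepsilon n$, so that the output $0$ is accurate.

By step 3, the table has at most $3/p$ stray pages, and $Q'\le Q+2\alpha N$ data pages.

Let a key $a$ occur on $y_a$ data pages. Let $\mu_a$ and $\beta_a$ be the probabilities that it is doubled with a main pair and with an illegal pair, respectively. Different keys are sampled independently, so $\sum_a\beta_a\le\ln10<3$. There are two kinds of keys.

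- *Some two pages of $a$ form an illegal pair.* By (7), any $Y+1$ pages of $a$ include an illegal pair. So at least a fraction $1/\binom{Y+1}2\ge Y^{-2}$ of its pairs of pages are illegal. This is immediate if $y_a\le Y+1$, and otherwise follows by averaging over sets of $Y+1$ pages. Every pair is equally likely to be the sampled pair, so $\mu_a\le Y^2\beta_a$.
- *All pairs of $a$ are legal.* If one pair is main, then by (7) all its tags lie on the line of a main value $v$. No other value uses that line, so legality puts them all in $H_v$. Thus $y_a\le A$ and $\mu_a\le p^2\binom{y_a}2\le p^2A(y_a-1)/2$. If no pair is main, $\mu_a=0$.

Let $G$ be the number of distinct keys on data pages, so that $\sum_a(y_a-1)=Q'-G$. Then

$$\sum_a\mu_a\le3Y^2+\tfrac12p^2A\,(Q'-G).$$

The count in step 4 is a sum of independent indicators with mean $\sum_a\mu_a$. It reaches $(1-\alpha)T$ with probability more than $0.1$, and $T\to\infty$. By Chebyshev's inequality, $\sum_a\mu_a\ge(1-2\alpha)T+3Y^2$ for large $N$. Therefore

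$$Q'-G\ge(1-2\alpha)\,m(A-1)\ge(1-4\alpha)Q,$$

and so $G\le6\alpha N$.

Every value is named, lies on a stray page, or belongs to one of these $G$ keys. Hence $d\le M+3b/p+6\alpha n\le\varepsilon n$. ∎

### C.2 Proof of Theorem 5

**Correctness.** Given $S$, let $U$ be $D$ plus the sum, over all pages, of the count in step 3. Then $D\le d\le U$. Put $\eta=n\sqrt{\ell_t/m}$. By Hoeffding's inequality, $|N\bar u-(U-D)|\le\eta$ except with probability $2e^{-2\ell_t}$. When this holds and the algorithm stops, $D\le d\le D+2\varepsilon n$. The failure probabilities sum to less than $0.1$.

**Cost.** Let $r=\lceil3\,\mathrm{opt}(V)\rceil$. It suffices to show that a stage with $Cbr^2\ell_t\le m\le N/10$ stops with probability at least $0.9$, where $C$ is a large constant.

Form $W^-$ from $N$ independent draws from the list $S$. Its first $r$ pages are within distance $r^2/m$ of those of $V$, and $d(W^-)\le D$. By the bounded differences inequality, $|D-\mathbb ED|\le2b\sqrt m$ with probability at least $0.99$. Since $0.4r>\mathrm{opt}(V)$, Lemma 1 shows that every fixed table $W$ that mimics $V$ for $r$ reads satisfies

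$$d(W)\le\mathbb ED+2b\sqrt m+2\varepsilon n .\tag{8}$$

We now build such a $W$. Given $S$, replace each value absent from $S$ by a different new value on each page where it occurs. The result has exactly $U$ distinct values.

The pattern of $r$ reads changes only if two of the pages read share a value absent from $S$. Suppose that value $v$ lies on a fraction $f_v$ of the pages, so $\sum_v f_v\le b$. Averaged over $S$, the probability of a change is at most

$$\sum_v(1-f_v)^m\,r^2f_v^2\le br^2/m\le1/C .$$

So it is at most $1/20$, with probability at least $0.99$ over $S$.

Choose one representative tuple for each of the $U$ values. Some $\lfloor N/(20r)\rfloor$ pages contain at least $(n-U)/(40r)$ of the other tuples. Overwrite these pages entirely with distinct new values, and call the result $W$. The first $r$ reads meet these pages with probability at most $1/20$, so $W$ mimics $V$. Also $d(W)\ge U+(n-U)/(40r)$.

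Since $b\sqrt m\le n/\sqrt m$, inequality (8) gives, with probability at least $0.98$,

$$U+\frac{n-U}{40r}\le D+\frac{4n}{\sqrt m}+2\varepsilon n .$$

As $D\le n/10$, this forces $U\le n/2$. It follows that

$$U-D\le2\varepsilon n-\frac n{80r}+\frac{4n}{\sqrt m}\le2\varepsilon n-2\eta$$

for large $C$. The stage then stops unless the Hoeffding bound fails.

The total cost is always $O(N)$, which completes the cost bound. The ratio follows by bounding the minimum by the geometric mean. ∎
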